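# Primal and Dual Multiscale Approximation Methods with Dimension-Free Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beck, Pauwels and Sabach proved that predicted decrease approximation (PDA) methods reduce the duality gap of a partially strongly convex nonsmooth problem at the rate $O(1/k)$. For sparse updates, their bound contains the square of the dual dimension. Under the same assumptions, we give a randomized method whose expected gap after $N$ coordinate updates is $O(d_{\rm eff}(N)/N^2)$ up to logarithmic factors. The effective dimension $d_{\rm eff}(N)$ exceeds neither $2N$ nor the dimension. If the eigenvalues of the curvature matrix decay like $l^{-\alpha}$ with $\alpha>1$, the rate is $O(N^{-(2-1/\alpha)})$ in every dimension. For the support vector machine with offset, an update costs one kernel column, as in SMO. A variant that uses leading eigenvectors attains $O(N^{-\alpha})$ for $1<\alpha<2$, and this is optimal.

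**Keywords:** Primal-dual methods, sparse updates, acceleration, effective dimension, support vector machines

## 1 Introduction

### 1.1 Context

Sparse updates make dual methods affordable on large problems. In the training of a support vector machine (SVM), changing one dual coordinate requires one column of the Gram matrix, whereas a dense step requires all of them.

Beck, Pauwels and Sabach [4] gave a primal-dual theory of such methods for the model

$$\min_x\{\Psi(x)\equiv f(Ax)+g(Bx)\},\tag{1.1}$$

with $f$ strongly convex and $g$ convex and Lipschitz. Their main result [4, Theorem 3.10] applies when each dual step achieves a fraction $1/\gamma$ of the decrease predicted by a conditional gradient step. It bounds the duality gap at iteration $k$ by

$$\frac{2\gamma}{k+2\gamma}\left(\frac{2\gamma-2}{k+1}\Delta_0+\gamma LD^2\right).\tag{1.2}$$

Here $\Delta_0$ is the initial dual error, $L$ is the dual smoothness constant and $D$ bounds the diameter of the dual domain. Their working set methods have $\gamma=d$, the dual dimension. We improve both the power of $k$ and the dependence on $d$.

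### 1.2 Contributions

Let $M$ be the curvature matrix of the dual problem, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$. Define

$$d_{\rm eff}(n)=\sum_{l=1}^d\min\Big\{1,\ \frac{2\min\{n,d\}\,\lambda_l}{\operatorname{tr}M}\Big\}\le\min\{2n,\operatorname{rank}M\}.\tag{1.3}$$

Our main result, Theorem 3.2, has the same assumptions as (1.2). After $K$ iterations the method returns feasible primal and dual points with

$$\mathbb E[\text{duality gap}]\le\frac{108\,J\,d_{\rm eff}(K)\operatorname{tr}(M)\,D^2}{K^2},\qquad J=1+\lfloor\log_2K\rfloor.\tag{1.4}$$

It makes on average at most $4J$ coordinate updates per iteration. Neither the separability of $g$ nor the number of dual equality constraints plays a role. The product $d_{\rm eff}(K)\operatorname{tr}M$ is at most $d^2L$, and can be smaller by a factor $d^2$.

If $\lambda_l\le\Lambda l^{-\alpha}$, then $N$ expected updates give a gap $O(\Lambda D^2N^{-(2-1/\alpha)})$, with no logarithm and no dependence on $d$. Given the leading eigenvectors of $M$, the exponent rises to $\alpha$ for $1<\alpha<2$. Proposition 4.2 shows that this exponent is optimal.

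These bounds concern a new method, which differs from those of [4] in three ways.

- It is randomized, and its guarantees hold in expectation.
- It uses a proximal step. The linear oracle of [4] can replace this step, with $O(LD^2/\varepsilon)$ calls in total for accuracy $\varepsilon$ (Corollary 3.3).
- The sparse updates act on an auxiliary sequence, which supplies the gradients and the primal estimate. The feasible dual iterate is dense, but the data matrix is never applied to it. Remark 4.3 shows that a dimension-free bound requires such a separation.

### 1.3 Relations with previous works

**Working set methods.** The bound (1.2) improved the $O(1/\sqrt k)$ primal rate of [13]. Dimension-free linear rates for greedy rules are proved in [18] under a Polyak–Łojasiewicz condition, which we do not assume. The accelerated method of [17] allows equality constraints but no bounds.

**Accelerated methods.** Full gradient steps give an $O(1/k^2)$ gap [22], also for the SVM with offset [21]. In terms of coordinate updates this is $d^2LD^2/N^2$. Accelerated coordinate methods lower the factor $d^2L$ to $d^2\max_iM_{ii}$ for separable problems [11], and to $(\sum_i\sqrt{M_{ii}})^2$ for unconstrained ones [1]. Nonseparable terms are treated in [12]. When $M$ has constant diagonal, both factors equal $d\operatorname{tr}M$. Up to logarithms, (1.4) replaces this $d$ by $d_{\rm eff}$.

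**Spectral decay.** Block methods exploit decaying eigenvalues in unconstrained minimization [16, 20] and in linear systems [8]. The factor $2-1/\alpha$ has appeared in the exponents of stochastic momentum methods for least squares [10, 23]. We know of no earlier bound of this kind for a constrained or nonsmooth problem such as (1.1).

**Borrowed techniques.** The outer iteration is that of [3, 22], and sampling from a difference of iterates comes from [6]. The procedure of Section 2.2 uses the random coordinate steps of [15]. Its error recursion is modeled on the self-balancing walk [2], and spectral bounds for the related problem of thinning appear in [7]. The dyadic bookkeeping resembles tree aggregation [9] and nested variance reduction [24]. Bias is removed as in [19], and Corollary 3.3 uses conditional gradient sliding [14]. We join these tools by placing a proximal term at every dyadic time scale, which absorbs the sampling error made at that scale.

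### 1.4 Organization of the paper

Section 2 describes and analyzes the method for a composite problem. Section 3 applies it to the dual of (1.1). Section 4 treats the SVM and proves the lower bound.

### 1.5 Notation

The norm $\|\cdot\|$ is Euclidean, $\|h\|_M^2=\langle h,Mh\rangle$, and $\|h\|_0$ counts nonzero entries. The canonical basis vectors are $e_i$.

For an integer $k\ge1$, let $\tau_k=2^{\nu(k)}$ be the largest power of two dividing $k$, and let

$$I(k)=\{i\ge1:\ i\le k<i+\tau_i\}.$$

This set consists of $k$ and the positive integers obtained from it by repeatedly deleting the last binary digit equal to one. Hence the intervals $(i-\tau_i,i]$, $i\in I(k)$, partition $(0,k]$. Each $i$ belongs to exactly $\tau_i$ of the sets $I(k)$. Throughout, $J=1+\lfloor\log_2K\rfloor$.

## 2 The multiscale PDA method

We first study

$$H^*=\min_{y\in\mathbb R^d}\{H(y)\equiv F(y)+G(y)\}.\tag{2.1}$$

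**Assumption 1.**

- $F$ is convex and differentiable on $\mathbb R^d$. For a nonzero matrix $M\succeq0$ and all $y,h$,
$$F(y+h)\le F(y)+\langle\nabla F(y),h\rangle+\tfrac12\|h\|_M^2.\tag{2.2}$$
- $G$ is proper, closed and convex. Its domain is compact, with diameter at most $D$.

We fix any $L$ with $\lambda_1\le L\le\operatorname{tr}M$. The optimality measure used in [4] is

$$S(y)=\max_p\{\langle\nabla F(y),y-p\rangle+G(y)-G(p)\}.$$

A PDA vector retains a fraction of the decrease predicted by one linear model. We ask instead for a sparse random vector that reproduces every linear prediction on average.

**Definition 2.1** (mean PDA map). An *$(n,V)$-mean PDA map* assigns to each $h\in\mathbb R^d$ a random vector $\hat h$, taking finitely many values, such that

$$\|\hat h\|_0\le n,\qquad\mathbb E\hat h=h,\qquad\mathbb E\|\hat h-h\|_M^2\le V\|h\|^2.$$

**Example 2.2** (one coordinate). For $h\ne0$, draw $i$ with probability $h_i^2/\|h\|^2$ and set $\xi=(\|h\|^2/h_i)e_i$. Then

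$$\mathbb E\xi=h,\qquad\mathbb E\,\xi\xi^T\preceq\|h\|^2I.\tag{2.3}$$

This defines a $(1,\operatorname{tr}M)$-mean PDA map.

### 2.1 The method

For each level $j\ge0$, fix an $(m_j,V_j)$-mean PDA map $\mathcal S_j$. Every call uses fresh randomness. Set

$$\beta_0=4L+16V_0,\qquad\beta_j=16\cdot4^jV_j\quad(j\ge1).\tag{2.4}$$

**Multiscale PDA Method**

**Initialization.** $w^0=v^0=\hat y^0=y^0\in\operatorname{dom}G$.

**General Step.** For $k=1,2,\dots$, with $t_k=2/(k+1)$:

(i) Set $z^k=(1-t_k)\hat y^{k-1}+t_kv^{k-1}$.

(ii) Let $w^k$ solve
$$\min_w\Big\{k\langle\nabla F(z^k),w\rangle+\sum_{j=0}^{\nu(k)}\frac{\beta_j}2\|w-w^{k-2^j}\|^2+kG(w)\Big\}.\tag{2.5}$$

(iii) Set $h^k=w^k-w^{k-\tau_k}$ and store $\hat h^k=\mathcal S_{\nu(k)}(h^k)$.

(iv) Independently for each $i\in I(k)$, set
$$c^{k,i}=\begin{cases}\hat h^i+\tau_i\big(\mathcal S_{\nu(i)}(h^i)-\hat h^i\big)&\text{with probability }1/\tau_i,\\ \hat h^i&\text{otherwise.}\end{cases}$$
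Then set $v^k=y^0+\sum_{i\in I(k)}c^{k,i}$.

(v) Set $y^k=(1-t_k)y^{k-1}+t_kw^k$ and $\hat y^k=(1-t_k)\hat y^{k-1}+t_kv^k$.

**Remark 2.3.**

- Problem (2.5) is a single proximal step of $G$, and is itself of the form (2.1). We also allow $w^k$ to be chosen by any deterministic rule for which the optimality measure of (2.5) is at most a prescribed $\delta_k$. Exact steps have $\delta_k=0$.
- The points $v^k,\hat y^k,z^k$ are linear combinations of $y^0$ and the sparse outputs of the maps $\mathcal S_j$. Their images under a matrix can therefore be maintained with one column per nonzero entry. We count a call of $\mathcal S_j$ as $m_j$ *coordinate updates*, and write $N_K$ for the total in $K$ iterations.

### 2.2 Special cases of mean PDA maps

The average of $n$ copies of Example 2.2 has $V=\operatorname{tr}M/n$. We reduce this by alternating each sample with a coordinate minimization of the accumulated error.

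**sparseMean**

**Input:** $h\in\mathbb R^d$, an integer $n\ge1$, and $W\succeq0$ with $\operatorname{tr}W=1$.

If $h=0$ or $2n\ge d$, return $h$. Otherwise set $\hat h=0$, perform the following for $t=1,\dots,n$, and return $\hat h$.

(a) Draw $i$ with probability $W_{ii}$. Subtract $\big[W(\hat h-\frac{t-1}nh)\big]_i/W_{ii}$ from $\hat h_i$.

(b) Draw $\xi_t$ as in Example 2.2. Add $\xi_t/n$ to $\hat h$.

Each round uses one row of $W$ and $O(d)$ operations. Define

$$\kappa_W(n)=\operatorname{tr}\Big[M\Big(W+\frac{1}{2\min\{n,d\}}I\Big)^{-1}\Big].$$

This function is nondecreasing in $n$. Since $0\preceq W\preceq I$,

$$\tfrac23\operatorname{tr}M\le\kappa_W(n)\le2n\operatorname{tr}M.\tag{2.6}$$

**Lemma 2.4.** *sparseMean is a $(2n,\,3\kappa_W(n)/n^2)$-mean PDA map.*

*Proof.* We may assume $h\ne0$ and $2n<d$. At most $2n$ entries are changed. Let $x_t$ be the value of $\hat h-(t/n)h$ after round $t$. Then $x_0=0$ and

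$$x_t=(I-\Pi_t)x_{t-1}+\frac{\xi_t-h}n,\qquad\Pi_t=\frac{e_ie_i^TW}{W_{ii}},$$

where $\Pi_t$, $\xi_t$ and $x_{t-1}$ are independent. Hence $\mathbb Ex_t=0$ for all $t$.

The map $\mathcal L(X)=\mathbb E[(I-\Pi_t)X(I-\Pi_t)^T]$ is linear and preserves the semidefinite order. By (2.3), the matrices $X_t=\mathbb E\,x_tx_t^T$ satisfy

$$X_t\preceq\mathcal L(X_{t-1})+\sigma^2I,\qquad\sigma^2=\|h\|^2/n^2.$$

A row of $W$ with zero diagonal entry vanishes, so $\mathbb E\Pi_t=W$. Let $Z=(W+\frac1{2n}I)^{-1}$. Then $WZ=ZW=I-\frac1{2n}Z$ and $WZW\preceq W$. Therefore

$$\mathcal L(Z)=Z-2WZ+\sum_{i:\,W_{ii}>0}\frac{(WZW)_{ii}}{W_{ii}}e_ie_i^T\preceq\Big(1+\frac1n\Big)Z-I.$$

If $X_{t-1}\preceq c\sigma^2Z$ with $c\ge1$, it follows that

$$X_t\preceq c\sigma^2(\mathcal L(Z)+I)\preceq c(1+1/n)\sigma^2Z.$$

By induction, $X_n\preceq(1+1/n)^n\sigma^2Z\preceq3\sigma^2Z$. Since $x_n=\hat h-h$, we conclude that $\mathbb E\|\hat h-h\|_M^2=\operatorname{tr}(MX_n)\le3\sigma^2\kappa_W(n)$. □

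Three choices of $W$ are useful. The first and third estimates below follow by diagonalizing $M$.

- *Curvature metric*, $W=M/\operatorname{tr}M$. This needs only entries of $M$. For every integer $r\ge0$,
$$\kappa_W(n)\le d_{\rm eff}(n)\operatorname{tr}M\le r\operatorname{tr}M+2\min\{n,d\}\sum_{l>r}\lambda_l.\tag{2.7}$$
- *Diagonal metric*, $W$ proportional to $\operatorname{diag}(\sqrt{M_{ii}})$. Then $\kappa_W(n)\le(\sum_i\sqrt{M_{ii}})^2$, the constant of [1].
- *Square root metric*, $W$ proportional to $\sum_{l\le r}\sqrt{\lambda_l}\,u_lu_l^T$, where the $u_l$ are orthonormal eigenvectors of $M$. Then
$$\kappa_W(n)\le\Big(\sum_{l\le r}\sqrt{\lambda_l}\Big)^2+2n\sum_{l>r}\lambda_l.\tag{2.8}$$

### 2.3 Rate of convergence analysis

Fix $K\ge1$. Sums over $k$ run from $1$ to $K$, and sums over $j$ from $0$ to $J-1$. We use the notation

$$A_k=\frac{k(k+1)}2,\qquad\ell_k(y)=F(z^k)+\langle\nabla F(z^k),y-z^k\rangle,\qquad\bar\beta=\sum_j\beta_j,$$

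$$r^k=v^k-w^k,\qquad\mathcal V=\sum_k\mathbb E\|r^k\|_M^2,\qquad Q_j=\sum_{k:\ 2^j\mid k}\|w^k-w^{k-2^j}\|^2.$$

Since $t_k=k/A_k$, we have $A_Ky^K=\sum_kkw^k$ and $A_K\hat y^K=\sum_kkv^k$. In particular, $y^K\in\operatorname{dom}G$. Convexity of $F$ gives

$$\underline H_K\equiv\min_y\Big\{\frac1{A_K}\sum_kk\,\ell_k(y)+G(y)\Big\}\le H^*.\tag{2.9}$$

Let $\mathbb E_k$ denote expectation conditioned on everything that precedes step (iv) of iteration $k$. The first lemma bounds the sampling error by the quantities $Q_j$.

**Lemma 2.5.** *We have $\mathbb E_kr^k=0$ for all $k\ge1$, and*

$$\mathcal V\le2\sum_j4^jV_j\,\mathbb EQ_j,\qquad\mathbb EN_K\le2K\sum_j2^{-j}m_j.$$

*Proof.* For $i\in I(k)$ we have $\mathbb E_kc^{k,i}=\hat h^i+(h^i-\hat h^i)=h^i$. The partition property of $I(k)$ gives $y^0+\sum_{i\in I(k)}h^i=w^k$. Thus

$$r^k=\sum_{i\in I(k)}(c^{k,i}-h^i),$$

and the terms of this sum are conditionally independent and centered. A variance is at most the second moment about any point, so

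$$\mathbb E_k\|c^{k,i}-h^i\|_M^2\le\mathbb E_k\|c^{k,i}-\hat h^i\|_M^2\le\tau_i\big(V_{\nu(i)}\|h^i\|^2+\|\hat h^i-h^i\|_M^2\big).$$

By Definition 2.1, applied at iteration $i$, the right-hand side has expectation at most $2\tau_iV_{\nu(i)}\mathbb E\|h^i\|^2$. Each $i\le K$ occurs for at most $\tau_i$ values of $k$. Hence

$$\mathcal V\le2\sum_{i=1}^K\tau_i^2V_{\nu(i)}\mathbb E\|h^i\|^2.$$

The terms $\|h^i\|^2$ with $\nu(i)=j$ are distinct terms of $Q_j$. This proves the bound on $\mathcal V$.

The vector $h^i$ is passed to $\mathcal S_{\nu(i)}$ once in step (iii). Over all executions of step (iv), it is passed at most once more in expectation. At most $K2^{-j}$ indices $i\le K$ have $\nu(i)=j$, which proves the bound on $\mathbb EN_K$. □

The proximal terms in (2.5) produce the same quantities with a negative sign.

**Lemma 2.6.** *In every run,*

$$\sum_kk\big(\ell_k(w^k)+G(w^k)\big)\le A_K\underline H_K+\frac{\bar\beta D^2}2-\frac12\sum_j\beta_jQ_j+\sum_k\delta_k.$$

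*Proof.* Let $y$ attain the minimum in (2.9). The accuracy condition for (2.5) gives

$$\begin{aligned}
k\big(\ell_k(w^k)+G(w^k)-\ell_k(y)-G(y)\big)&\le\delta_k+\sum_{j=0}^{\nu(k)}\beta_j\langle w^k-w^{k-2^j},y-w^k\rangle\\
&=\delta_k+\sum_{j=0}^{\nu(k)}\frac{\beta_j}2\big(\|y-w^{k-2^j}\|^2-\|y-w^k\|^2-\|w^k-w^{k-2^j}\|^2\big).
\end{aligned}$$

Sum over $k$. Level $j$ occurs exactly when $2^j$ divides $k$. Its first two terms therefore telescope to at most $\frac{\beta_j}2\|y-w^0\|^2\le\frac{\beta_j}2D^2$. Its last terms add up to $-\frac{\beta_j}2Q_j$. □

**Theorem 2.7.** *Under Assumption 1, for every $K\ge1$,*

$$\mathbb E\big[H(y^K)-\underline H_K\big]\le\frac{8\big(L+4\sum_j4^jV_j\big)D^2+4\sum_k\delta_k}{K(K+1)}.\tag{2.10}$$

*Proof.* We first estimate $F$ at the auxiliary point $\hat y^K$. We have $\hat y^k-z^k=t_k(v^k-v^{k-1})$ and $A_kt_k^2\le2$. By (2.2) and $\ell_k\le F$,

$$\begin{aligned}
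A_kF(\hat y^k)&\le A_k\ell_k(\hat y^k)+\|v^k-v^{k-1}\|_M^2\\
&\le A_{k-1}F(\hat y^{k-1})+k\ell_k(v^k)+\|v^k-v^{k-1}\|_M^2.
\end{aligned}$$

Since $\mathbb E_kr^k=0$, we have $\mathbb E\ell_k(v^k)=\mathbb E\ell_k(w^k)$ and

$$\begin{aligned}
\mathbb E\|v^k-v^{k-1}\|_M^2&=\mathbb E\|r^k\|_M^2+\mathbb E\|w^k-v^{k-1}\|_M^2\\
&\le\mathbb E\|r^k\|_M^2+2\mathbb E\|r^{k-1}\|_M^2+2L\,\mathbb E\|w^k-w^{k-1}\|^2.
\end{aligned}$$

Sum over $k$, using $r^0=0$, and add $A_KG(y^K)\le\sum_kkG(w^k)$. Lemma 2.6 then gives

$$A_K\mathbb E\big[F(\hat y^K)+G(y^K)-\underline H_K\big]\le\frac{\bar\beta D^2}2+\sum_k\delta_k-\frac12\sum_j\beta_j\mathbb EQ_j+2L\,\mathbb EQ_0+3\mathcal V.\tag{2.11}$$

We now pass from $\hat y^K$ to $y^K$. The difference $\eta=\hat y^K-y^K=A_K^{-1}\sum_kkr^k$ is a sum of martingale differences. Hence

$$\mathbb E\eta=0,\qquad A_K\mathbb E\|\eta\|_M^2\le K^2\mathcal V/A_K\le2\mathcal V.\tag{2.12}$$

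Let $y^*$ solve (2.1), and define

$$\tilde F(y)=F(y)-F(y^*)-\langle\nabla F(y^*),y-y^*\rangle,\qquad\tilde G(y)=G(y)-G(y^*)+\langle\nabla F(y^*),y-y^*\rangle.$$

Both functions are nonnegative, the second because $-\nabla F(y^*)\in\partial G(y^*)$. Their sum is $H-H^*$. As $\tilde F$ also satisfies (2.2),

$$\tilde F(y^K)\le\tilde F(\hat y^K-\eta)+\tilde F(\hat y^K+\eta)\le2\tilde F(\hat y^K)+\|\eta\|_M^2.$$

Using $\tilde G\ge0$ and $H^*\ge\underline H_K$, we obtain

$$\begin{aligned}
H(y^K)-\underline H_K&\le2\big[\tilde F(\hat y^K)+\tilde G(y^K)+H^*-\underline H_K\big]+\|\eta\|_M^2\\
&=2\big[F(\hat y^K)+G(y^K)-\underline H_K\big]-2\langle\nabla F(y^*),\eta\rangle+\|\eta\|_M^2.
\end{aligned}$$

Take expectations and apply (2.11) and (2.12):

$$A_K\mathbb E\big[H(y^K)-\underline H_K\big]\le\bar\beta D^2+2\sum_k\delta_k+\Big[4L\,\mathbb EQ_0+8\mathcal V-\sum_j\beta_j\mathbb EQ_j\Big].$$

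The last bracket is nonpositive by Lemma 2.5 and (2.4). Dividing by $A_K$ gives (2.10). □

## 3 The dual-based multiscale PDA method

### 3.1 Model, duality and basic properties

We return to (1.1), under the hypotheses of [4, Assumption 2].

**Assumption 2.**

- $A$ has full row rank.
- $f$ is proper, closed and $\mu$-strongly convex.
- $g:\mathbb R^d\to\mathbb R$ is convex and $L_g$-Lipschitz, and $\operatorname{dom}g^*$ is closed.
- Either $\operatorname{im}A^T$ meets $B^T\operatorname{ri}\operatorname{dom}g^*$, or $g$ is polyhedral and $\operatorname{im}A^T$ meets $B^T\operatorname{dom}g^*$.

Let $T=-(AA^T)^{-1}AB^T$. We leave aside the trivial case $T=0$. The dual of (1.1), written as a minimization, is (2.1) with

$$F(y)=f^*(Ty),\qquad G(y)=\begin{cases}g^*(y)&\text{if }B^Ty\in\operatorname{im}A^T,\\+\infty&\text{otherwise.}\end{cases}$$

Since $f^*$ is $1/\mu$-smooth, Assumption 1 holds with $M=T^TT/\mu$. One may always take $D=2L_g$. We need two duality facts.

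**Lemma 3.1** ([4, Lemmas 3.3 and 3.9]). *Under Assumption 2, the optimal value of (1.1) is $\Psi^*=-H^*$. For every $s$,*

$$\min_x\{g(Bx):Ax=s\}=-\min_y\{\langle s,Ty\rangle+G(y)\},$$

*and both minima are finite and attained.*

Thus the duality gap $\Psi(x)+H(y)$ is the sum of the primal and dual errors.

### 3.2 The dual-based method

Run the multiscale PDA method on the dual. When a primal point is wanted, compute

$$s^K=\frac1{A_K}\sum_{k=1}^Kk\,\nabla f^*(Tz^k),\qquad x^K\in\operatorname{argmin}_x\{g(Bx):Ax=s^K\}.\tag{3.1}$$

This is the averaging reconstruction of [4], applied to the points $z^k$. Apart from $Ty^0$, the matrix $T$ is applied only to the sparse vectors counted in $N_K$. As in [4], each iteration uses one gradient of $F$.

### 3.3 Convergence analysis

**Theorem 3.2** (primal-dual convergence). *Let Assumption 2 hold. For every $K\ge1$, the point $x^K$ is primal feasible and $y^K$ is dual feasible. The expected gap $\mathbb E[\Psi(x^K)+H(y^K)]$ is at most the right-hand side of (2.10). In particular, the following hold when step (ii) is exact.*

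*(a) Let $\mathcal S_j$ be sparseMean with $n=2^j$ and a fixed $W$, and let $V_j=3\kappa_W(2^j)/4^j$. Then*

$$\mathbb E\big[\Psi(x^K)+H(y^K)\big]\le\frac{108\,J\,\kappa_W(K)\,D^2}{K^2},\qquad\mathbb EN_K\le4JK.$$

*With the curvature metric this gives (1.4).*

*(b) Suppose that $\lambda_l\le\Lambda l^{-\alpha}$ for all $l$, where $\alpha>1$. Let $0<\varepsilon\le\Lambda D^2$. With suitable sample sizes, an expected gap of at most $\varepsilon$ is reached with*

$$\mathbb EN_K=O\big((\Lambda D^2/\varepsilon)^{1/p}\big).$$

*Here $p=2-1/\alpha$ for the curvature metric. If $\alpha<2$, square root metrics give $p=\alpha$. The implied constants depend only on $\alpha$.*

*Proof.* Put $\sigma^k=\nabla f^*(Tz^k)\in\operatorname{dom}f$. By convexity, $Ax^K=s^K\in\operatorname{dom}f$, so $x^K$ is feasible. Feasibility of $y^K$ was noted in Section 2.3.

The equality case of Fenchel's inequality gives $\ell_k(y)=\langle\sigma^k,Ty\rangle-f(\sigma^k)$. By Jensen's inequality and Lemma 3.1,

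$$\underline H_K\le-f(s^K)+\min_y\{\langle s^K,Ty\rangle+G(y)\}=-\Psi(x^K).$$

The gap is therefore at most $H(y^K)-\underline H_K$, and Theorem 2.7 applies.

(a) Lemma 2.4 justifies the values $V_j$, with $m_j=2^{j+1}$. By monotonicity, $\sum_j4^jV_j\le3J\kappa_W(K)$. By (2.6), $L\le\frac32\kappa_W(K)$. The numerator in (2.10) is thus at most $(12+96J)\kappa_W(K)D^2$. Lemma 2.5 gives the bound on $\mathbb EN_K$.

(b) Note that $L\le\operatorname{tr}M=O(\Lambda)$, and that $\sum_{l>r}\lambda_l=O(\Lambda r^{1-\alpha})$ for $r\ge1$. Take $r=\lceil n^{1/\alpha}\rceil$ in (2.7), or $r=\min\{n,d\}$ in (2.8). In both cases $\kappa_W(n)=O(\Lambda n^{2-p})$, with $1<p<2$.

Set $\theta=\frac12+\frac1p$, so that $\theta>1$ and $\theta p<2$. At level $j$, use sparseMean with $n=\lceil2^{\theta j}\rceil$. By Lemma 2.4 we may take $m_j=O(2^{\theta j})$ and $V_j=O(\Lambda2^{-\theta pj})$. The sums in (2.10) and Lemma 2.5 are then bounded by increasing geometric series, and

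$$\mathbb E\big[\Psi(x^K)+H(y^K)\big]=O(\Lambda D^2K^{-\theta p}),\qquad\mathbb EN_K=O(K^\theta).$$

It remains to choose $K$ of order $(\Lambda D^2/\varepsilon)^{1/(\theta p)}$. □

The proximal step can be replaced by the linear oracle $c\mapsto\operatorname{argmin}_p\{\langle c,p\rangle+G(p)\}$.

**Corollary 3.3** (linear oracle). *Fix $K$ and $W$, and let $n_0=\lceil(3J\kappa_W(d)/L)^{1/2}\rceil$. The method can be run with at most $K(12K+1)$ linear oracle calls and no proximal step, so that*

$$\mathbb E\big[\Psi(x^K)+H(y^K)\big]\le\frac{80LD^2}{K^2},\qquad\mathbb EN_K\le4n_0JK.$$

*Proof.* At level $j$, use sparseMean with $n=n_02^j$ and $V_j=3\kappa_W(d)/n^2$. Then $\sum_j4^jV_j\le L$, so $\bar\beta\le20L$.

The smooth part of (2.5) is $\bar\beta$-smooth. Apply to (2.5) the generalized conditional gradient method of [4]. Denote the optimality measures and errors of its iterates by $S_i\ge\Delta_i\ge0$. With $\gamma=1$, [4, Lemma 2.8] states that for all $t\ge0$,

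$$\frac{\sum_{i=0}^t(i+1)(S_i-\Delta_i)}{\sum_{i=0}^t(i+1)}+\Delta_{t+1}\le\frac{2\bar\beta D^2}{t+2}.$$

Hence $(i+1)\Delta_i\le2\bar\beta D^2$ for $i\ge1$, and $\sum_{i=1}^t(i+1)S_i\le(3t+1)\bar\beta D^2$. It follows that $\min_{1\le i\le t}S_i\le6\bar\beta D^2/t$.

Taking $t=12K$ gives $\delta_k=10LD^2/K$ with $12K+1$ oracle calls. The claim follows from Theorem 3.2 and Lemma 2.5. □

For $\varepsilon\le LD^2$, a single run therefore reaches accuracy $\varepsilon$ with

- $O(LD^2/\varepsilon)$ linear oracle calls,
- $O(\sqrt{LD^2/\varepsilon})$ gradients, and
- $O(J^{3/2}\sqrt{\kappa_W(d)D^2/\varepsilon})$ expected coordinate updates.

For sparse methods, (1.2) guarantees this accuracy after order $d^2LD^2/\varepsilon$ iterations, each of which uses all three resources.

## 4 Application to binary classification with offset

### 4.1 Setting

Given examples $a_1,\dots,a_d$ with labels $b_i\in\{-1,1\}$, the SVM with offset is

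$$\min_{x,x_0}\ \Psi(x,x_0)=\frac12\|x\|^2+\frac Cd\sum_{i=1}^d\max\{0,\,1-b_i(\langle x,a_i\rangle-x_0)\}.\tag{4.1}$$

This is an instance of (1.1); see [4, Section 4.2]. Its dual is

$$\min_y\Big\{\tfrac12\|y\|_M^2+\sum_iy_i:\ -\tfrac Cd\le y_i\le0,\ \ \sum_ib_iy_i=0\Big\},\qquad M_{il}=b_ib_l\langle a_i,a_l\rangle.$$

We take $y^0=0$, $D^2=C^2/d$, $L=\operatorname{tr}M$ and the curvature metric. Entries of $M$ are assumed available at unit cost.

Step (ii) is a projection onto the intersection of a box and a hyperplane, which takes $O(d)$ operations [5]. The gradient $Mz^k$ is maintained with one column per coordinate update. The sums $u^k=\sum_{i\in I(k)}\hat h^i$ satisfy $u^k=u^{k-\tau_k}+\hat h^k$, and the average of $\nu(k)$ is at most one. The other work thus amounts to $O(1)$ vector operations per iteration and per call of sparseMean. The offset in (3.1) is found by linear-time selection.

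The total time is therefore $O(dN_K)$, the same cost per update as SMO. Only vectors indexed by $I(k)$ and the current averages are kept, so the memory is $O(dJ)$. The returned weight vector is a combination of at most $N_K$ examples.

### 4.2 Implications of Theorem 3.2 and relation to the literature

**Corollary 4.1.** *Suppose that, for some $\alpha>1$,*

$$M_{ii}\le R^2\ \text{ for all }i,\qquad\lambda_l\le dR^2l^{-\alpha}\ \text{ for all }l.\tag{4.2}$$

*Let $\varrho=C^2R^2/\varepsilon\ge1$. An expected duality gap of at most $\varepsilon$ is reached with $O(\varrho^{\alpha/(2\alpha-1)})$ expected coordinate updates, whatever the number of examples. It is also reached with $O(d^{1/(2\alpha)}\sqrt\varrho)$ expected updates, up to logarithmic factors.*

*Proof.* With $\Lambda=dR^2$ we have $\Lambda D^2=C^2R^2$, so the first claim is Theorem 3.2(b). Taking $r=\lceil d^{1/\alpha}\rceil$ in (2.7) gives $\kappa_W(K)D^2=O(C^2R^2d^{1/\alpha})$. The second claim now follows from Theorem 3.2(a). □

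The table compares guarantees under (4.2). All methods spend $O(d)$ operations per column. We omit logarithmic factors, and also the additive terms proportional to $d$ in the earlier bounds.

| Method | Columns of $M$ used |
|---|---|
| PDA [4], with constants restricted to pairs as in its Remark 3.12 | $\varrho$ |
| Accelerated full gradient [21] | $d\sqrt\varrho$ |
| Accelerated coordinate descent [11] (no offset, dual error) | $\sqrt{d\varrho}$ |
| Corollary 4.1 | $\min\{\varrho^{\alpha/(2\alpha-1)},\ d^{1/(2\alpha)}\sqrt\varrho\}$ |

For every $\alpha>1$, the last entry is polynomially smaller than each of the others. For instance, if $\alpha=2$ and $\varrho=d$, the best earlier count in the table is $d$ and the new one is $d^{2/3}$.

We next show that the exponent obtained with square root metrics cannot be improved.

**Proposition 4.2.** *Let $\alpha>1$, and let $N$ be a positive integer with $(2N)^\alpha\ge CR^2$. There is an instance of (4.1) satisfying (4.2) with the following property. If $(x,x_0)$ is random and $x$ is a linear combination of examples whose expected number is at most $N$, then*

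$$\mathbb E\Psi(x,x_0)-\Psi^*\ge\tfrac14C^2R^2(2N)^{-\alpha}.$$

*Proof.* Let $d=2N$, $\rho=R^2d^{1-\alpha}$ and $a_i=\sqrt\rho\,e_i$, with $N$ labels of each sign. Then $M=\rho I$ satisfies (4.2). Put $x^*=\frac Cd\sum_ib_ia_i$. Bounding each maximum in (4.1) from below by its second argument gives

$$\Psi(x,x_0)\ge\tfrac12\|x-x^*\|^2+C-\tfrac12\|x^*\|^2.$$

Equality holds at $(x^*,0)$, because $b_i\langle x^*,a_i\rangle=C\rho/d\le1$. Hence $\Psi(x,x_0)-\Psi^*\ge\frac12\|x-x^*\|^2$.

Each unused example contributes $C^2\rho/d^2$ to $\|x-x^*\|^2$. At least $d/2$ examples are unused in expectation, so the expected error is at least $C^2\rho/(4d)$. □

**Remark 4.3** (density of the dual iterate). A feasible dual vector with $N$ nonzero entries has $H(y)\ge-NC/d$. Its gap against any primal point is thus at least $\Psi^*-NC/d$. A method that starts at zero and moves its feasible iterate by sparse steps needs at least $d\Psi^*/(2C)$ updates to reach a gap of $\Psi^*/2$.

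**Remark 4.4** (unknown spectrum). The method needs upper bounds $V_j$. If the spectrum is unknown, run variant (a) with $V_j=3\bar\kappa/4^j$ for each of the values $\bar\kappa=2^i\operatorname{tr}M$, $0\le i\le J+1$. Keep the output with the smallest primal value. By (2.6), one of these values lies in $[\kappa_W(K),2\kappa_W(K)]$. The expected primal error is then at most twice the bound in Theorem 3.2(a), at the cost of $J+2$ runs.

## 5 Conclusion

For the partially strongly convex model of [4], sparse updates are compatible with an accelerated primal-dual rate. Their cost is governed by the spectrum of the dual curvature matrix and need not grow with the dimension. Three points remain open.

- The optimal exponent $\alpha$ uses eigenvectors whose computation we have not counted. Without preprocessing we prove only $2-1/\alpha$. For $\alpha\ge2$ we make no claim of optimality.
- When the spectrum is flat, (1.4) matches accelerated coordinate descent only up to logarithmic factors. We do not know whether these can always be removed.
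- We do not know a deterministic method with the same rate and the same cost per update.
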